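\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\rU}{\mathrm{U}}

\begin{document}
\title[TOT and tensor filling]{Tensor optimal transport and tensor filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Friedland's theorem on approximate optimal transport for $d$ discrete measures on $n$ points. We start from the zero tensor and increase its entries one at a time, according to an affine price. The resulting tensor has exactly the prescribed marginals, and its cost is estimated by applying one inequality twice. No entropy, scaling, duality or rounding is used. If the costs lie in an interval of length $\omega$, an additive error $\delta\le\omega$ is reached in $O(d^2n^d\omega^2/\delta^2)$ operations, which improves the original bound.
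\end{abstract}

\keywords{Tensor optimal transport, multimarginal optimal transport, additive approximation, greedy algorithm}
\subjclass[2010]{15A69, 68W25, 90C05, 90C08}
\maketitle

\section{Introduction}\label{sec:intro}
Write $[n]=\{1,\ldots,n\}$. The discrete optimal transport problem (OT) asks for the cheapest joint distribution of two random variables with values in $[n]$, when the distribution of each is prescribed. For $d$ random variables the joint distribution is a tensor. Assume that $n,d\ge2$, and let $P=(\bp_1,\ldots,\bp_d)$, where each $\bp_j=(p_{1,j},\ldots,p_{n,j})$ is a positive probability vector. We call $\bi=(i_1,\ldots,i_d)\in[n]^d$ a \emph{cell}. The joint distributions with marginals $P$ form the polytope
\[
\rU(P)=\Bigl\{\cU=[u_\bi]\in\otimes^d\R^n:\ \cU\ge0,\ \sum_{\bi:\,i_j=a}u_\bi=p_{a,j}\ \text{ for } a\in[n],\ j\in[d]\Bigr\},
\]
which contains $\bp_1\otimes\cdots\otimes\bp_d$. Given a cost tensor $\cC=[c_\bi]\in\otimes^d\R^n$, tensor optimal transport (TOT) is the problem of finding
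\[
\tau(\cC,P)=\min_{\cU\in\rU(P)}\langle\cC,\cU\rangle,\qquad \langle\cC,\cU\rangle=\sum_\bi c_\bi u_\bi .
\]

Let $\omega=\max_\bi c_\bi-\min_\bi c_\bi$ and $\delta>0$. We look for a tensor $\cB$ with
\begin{equation}\label{goal}
\cB\in\rU(P),\qquad \langle\cC,\cB\rangle\le\tau(\cC,P)+\delta .
\end{equation}
When $\delta\ge\omega$ every member of $\rU(P)$ will do, so we state operation counts in terms of $\kappa=\max(1,\omega/\delta)$. The main result of Friedland \cite[Corollary 3.8]{Fri20} is that \eqref{goal} can be solved in $O(d^4n^{d+1}\kappa^3\log n)$ operations.

His proof extends the treatment of OT in \cite{Cut13,AWR17} and has three stages. An entropic relaxation turns TOT into a scaling problem, the number of Sinkhorn steps is bounded with the help of Pinsker's inequality, and a rounding procedure repairs the marginals. Lin, Ho, Cuturi and Jordan \cite{LHCJ22} go through the same stages and obtain $\widetilde O(d^3n^d\kappa^2)$, where $\widetilde O$ omits logarithmic factors. Altschuler and Boix-Adser\`a \cite{AB23} adapt Young's multiplicative weights algorithm to TOT. Recently Augustino et al.\ \cite{Aug26} obtained $O(d^3n^d\kappa\log n)$ deterministically and $\widetilde O(d^2n^d\kappa)$ with randomization. Their reductions are short, but they leave the optimization to general solvers for box--simplex games and packing programs.

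In this paper we prove directly that \eqref{goal} can be solved deterministically in
\begin{equation}\label{bound}
O(d^2n^d\kappa^2)
\end{equation}
operations. This contains Friedland's theorem, lowers the exponents of $d$, $n$ and $\kappa$, and removes the logarithm. As in \cite{Fri20} we count operations on real numbers, and we need only the four arithmetic operations and comparisons. The bounds of \cite{Aug26} remain better for large $\kappa$. For $d=2$ the bound \eqref{bound} is known, for instance by a push-relabel method \cite{LRZ22}. The convergence of the Sinkhorn algorithm, which is also studied in \cite{Fri20}, is neither used nor reproved here.

Our method is closest to the algorithms of Garg and K\"onemann \cite{GK07}, Fleischer \cite{Fle00} and Young \cite{You01} for packing and covering problems. From them we take the idea of only increasing variables, and of visiting the variables in turn under a rising threshold. A potential made of the cost and a quadratic term is familiar from the drift-plus-penalty method \cite{GNT06}, and quadratic penalties on the marginals of OT appear in \cite{BSR18}. The remark that a small leftover mass may be transported arbitrarily is used in \cite{BJKS18,Qua19,Aug26}.

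The simplification comes from the following observation. The packing algorithms use exponential weights in order to control the most heavily loaded constraint. In TOT one index of a cell can be changed while the others stay fixed, and this exchange gives the same control with affine prices. For affine prices each increase has a closed form and the potential is the cost plus a sum of variances. There are no step sizes or second order errors to estimate, and there is no search for the optimal value. Moreover, the rule that lowers the cost also produces the exact marginals.

\subsection{Summary of the paper}\label{subsec:sum}
In Section \ref{sec:fill} we state the filling algorithm, abbreviated FA, and check that its output lies in $\rU(P)$. In Section \ref{sec:approx} we estimate the cost of the output and deduce \eqref{bound}. The proofs do not rely on any of the cited results.

\section{Tensor filling}\label{sec:fill}
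Until Corollary \ref{maincor} we assume that $0\le c_\bi\le1$ for all cells $\bi$, and we fix $\varepsilon>0$.

\subsection{Loads and prices}\label{subsec:loads}
The \emph{slice} $(a,j)$ is the set of cells $\bi$ with $i_j=a$. For a nonnegative tensor $\cX=[x_\bi]$ define the \emph{load} of a slice and the \emph{price} of a cell by
\[
\ell_{a,j}=\frac{1}{p_{a,j}}\sum_{\bi:\,i_j=a}x_\bi,\qquad
g_\bi=\varepsilon c_\bi+\sum_{j=1}^d\ell_{i_j,j}.
\]
A slice is \emph{full} if its load is $1$. Thus $\cX\in\rU(P)$ exactly when all slices are full. In every mode $j\in[d]$ the mean load equals the mass $t=\sum_\bi x_\bi$ of $\cX$:
\begin{equation}\label{mean}
\sum_{a=1}^n p_{a,j}\,\ell_{a,j}=t .
\end{equation}

\subsection{The filling algorithm}\label{subsec:FA}
Let $R=\lceil(d+\varepsilon)/\varepsilon^2\rceil$. The algorithm makes $R$ sweeps through the cells, each in an arbitrary order.

\medskip
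\noindent\qquad\textbf{Filling Algorithm}
\begin{itemize}
\item[] Set $\cX=0$.
\item[] for $r=1,\ldots,R$
\item[] \quad for each cell $\bi$
\item[] \qquad increase $x_\bi$ until $g_\bi\ge r\varepsilon^2$ or $\bi$ lies in a full slice.
\item[] Return $\cB=\cX$.
\end{itemize}
\medskip

If one of the two conditions already holds, then $x_\bi$ is left unchanged. Explicitly, the amount added to $x_\bi$ is
\begin{equation}\label{step}
h=\min\Biggl(\frac{\max(r\varepsilon^2-g_\bi,\,0)}{\sum_{j=1}^d 1/p_{i_j,j}},\ \ \min_{j\in[d]}\,p_{i_j,j}\,(1-\ell_{i_j,j})\Biggr).
\end{equation}
Loads and prices never decrease, and no load ever exceeds $1$. The next lemma is proved in the same way as the classical north-west corner rule.

\begin{lemma}\label{feas}
The output $\cB$ of FA lies in $\rU(P)$.
\end{lemma}
\begin{proof}
A cell that lies in no full slice has price less than $\varepsilon+d\le R\varepsilon^2$. Hence after the last sweep every cell lies in a full slice. If the mass of $\cB$ were less than $1$, then by \eqref{mean} each mode $j$ would have a slice $(a_j,j)$ that is not full, and the cell $(a_1,\ldots,a_d)$ would lie in no full slice. So the mass is $1$. As all loads are at most $1$, the equality \eqref{mean} forces them all to be $1$.
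\end{proof}

\section{Approximate solutions of TOT}\label{sec:approx}
\begin{theorem}\label{mainthm}
Assume that the entries of $\cC$ lie in $[0,1]$. Then the output $\cB$ of FA satisfies
\[
\langle\cC,\cB\rangle\le\tau(\cC,P)+2\varepsilon+\varepsilon^2 .
\]
\end{theorem}
\begin{proof}
Write $\tau=\tau(\cC,P)$. Regard the increases as made one after another at unit speed. This gives a continuous piecewise linear path $\cX(t)$, $t\in[0,1]$, from $0$ to $\cB$, where $\cX(t)$ has mass $t$. Let $T\in(0,1]$ be the first time at which some slice is full.

The segment $[0,T]$ is a finite union of closed intervals of positive length, each corresponding to one increase of one entry $x_\bi$. On such an interval
\begin{equation}\label{key}
g_\bi\le g_\bk+\varepsilon^2\qquad\text{for every cell }\bk .
\end{equation}
Indeed, if the increase belongs to sweep $r$, then $g_\bi\le r\varepsilon^2$. On the other hand $g_\bk\ge(r-1)\varepsilon^2$. This is clear for $r=1$, and for $r>1$ it holds because sweep $r-1$ ended before any slice was full. We now use \eqref{key} twice.

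\emph{The mass placed before time $T$ is cheap.} Let $\cU\in\rU(P)$ be optimal. Multiply \eqref{key} by $u_\bk$ and sum over $\bk$. The marginals of $\cU$ and \eqref{mean} give
\[
g_\bi\le\varepsilon\tau+\sum_{j=1}^d\sum_{a=1}^n p_{a,j}\,\ell_{a,j}+\varepsilon^2=\varepsilon\tau+d\,t+\varepsilon^2 .
\]
Define
\[
\Phi(t)=\varepsilon\langle\cC,\cX(t)\rangle+\frac12\sum_{j=1}^d\Bigl(\sum_{a=1}^n p_{a,j}\,\ell_{a,j}^2-t^2\Bigr).
\]
By \eqref{mean} each term in parentheses is a variance, so it is nonnegative. While $x_\bi$ grows, each load $\ell_{i_j,j}$ grows at rate $1/p_{i_j,j}$ and the other loads are constant. Hence
\[
\Phi'(t)=\varepsilon c_\bi+\sum_{j=1}^d(\ell_{i_j,j}-t)=g_\bi-d\,t\le\varepsilon(\tau+\varepsilon).
\]
As $\Phi(0)=0$, $T\le1$ and $\tau\ge0$, integration yields
\[
\langle\cC,\cX(T)\rangle\le\Phi(T)/\varepsilon\le\tau+\varepsilon .
\]

\emph{The mass placed after time $T$ is small.} Evaluate loads and prices at time $T$, and let $\bi$ be the cell whose increase ends at that time. Then $\ell_{i_j,j}=1$ for some $j$. By \eqref{mean} there is $a\in[n]$ with $\ell_{a,j}\le T$. Let $\bk$ be the cell obtained from $\bi$ by replacing $i_j$ with $a$. In \eqref{key} the loads of all other modes cancel, so
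\[
1-T\le\ell_{i_j,j}-\ell_{a,j}\le\varepsilon(c_\bk-c_\bi)+\varepsilon^2\le\varepsilon+\varepsilon^2 .
\]

The tensor $\cB-\cX(T)$ is nonnegative and has mass $1-T$, so it costs at most $1-T$. Adding the two estimates proves the theorem.
\end{proof}

\begin{corollary}\label{maincor}
Let $\bp_1,\ldots,\bp_d\in\R^n$ be positive probability vectors, let $\cC\in\otimes^d\R^n$ be arbitrary, and let $\delta>0$. Put $\omega=\max_\bi c_\bi-\min_\bi c_\bi$ and $\kappa=\max(1,\omega/\delta)$. Then $O(d^2n^d\kappa^2)$ operations suffice to compute $\cB\in\rU(P)$ with
\[
\langle\cC,\cB\rangle\le\tau(\cC,P)+\delta .
\]
\end{corollary}
\begin{proof}
If $\delta\ge\omega$, take $\cB=\bp_1\otimes\cdots\otimes\bp_d$. Otherwise let $\mu=\min_\bi c_\bi$, and run FA with the costs $(c_\bi-\mu)/\omega$ and with $\varepsilon=\delta/(3\omega)<1$. The output $\cB$ lies in $\rU(P)$ by Lemma \ref{feas}. Subtracting $\mu$ lowers the cost of every member of $\rU(P)$ by the same amount, so Theorem \ref{mainthm} gives
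\[
\langle\cC,\cB\rangle-\tau(\cC,P)\le\omega(2\varepsilon+\varepsilon^2)\le\delta .
\]
Keep the $dn$ loads in memory. A visit to a cell $\bi$ computes $g_\bi$ and the number $h$ in \eqref{step}, adds $h$ to $x_\bi$, and adds $h/p_{i_j,j}$ to $\ell_{i_j,j}$ for $j\in[d]$. This takes $O(d)$ operations, and there are $Rn^d=O(dn^d\kappa^2)$ visits.
\end{proof}

The proofs never use that the $d$ modes have the same size. For marginals on $n_1,\ldots,n_d$ points the corollary holds with $n_1\cdots n_d$ in place of $n^d$. It therefore also covers marginals with zero coordinates, since the corresponding slices can be deleted.

\end{document}
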